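# Coarsening rate and synchronization time of linear pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical, globally pulse-coupled oscillators with a linear charging curve and independent uniform initial voltages. A synchronized cluster of $j$ oscillators fires a pulse of size $Kj/N$, where $0<K<1$. Rate equations predict that the density of clusters falls by a factor $1+K$ per period, but they rest on an uncontrolled closure and do not reach the end of the process. We prove that, with probability tending to one, the cluster density after $n$ periods is $(1+K)^{-n+o(n)}$ for $1\ll n\le\log_{1+K}N$, and that full synchrony takes $(1+o(1))\log_{1+K}N$ periods. If chain reactions are allowed, the same holds with $1/(1-K)$ in place of $1+K$.

## I. INTRODUCTION

A population of pacemaker cells or fireflies does not fall into unison all at once. Small groups lock together first, and these merge into larger ones. How quickly do the groups grow, and how long does a large population take to finish?

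The standard setting for these questions is Peskin's model of integrate-and-fire oscillators [1]. Mirollo and Strogatz [2] proved that it synchronizes from almost every initial condition when the charging curve is concave, but their theorem gives no time scale. Continuum versions have since been analyzed rigorously [3,4]. These do not resolve individual clusters.

For a linear charging curve, synchrony is not guaranteed. Bottani [5] observed that when pulses add, large clusters catch small ones, so only clusters of equal size can coexist forever. He left the probability of that outcome open, and fitted the simulated mean synchronization time to a power law $N^{0.13}$. For pulses of size $j/N$, O'Keeffe [6] recently found this probability in closed form for prime $N$, with empirical asymptotics for composite $N$.

O'Keeffe, Krapivsky and Strogatz [7] treated the transient as an aggregation process, and O'Keeffe [8] extended their rate equations to nonlinear charging curves. For linear charging and pulses $Kj/N$, the formulas of [8] give a cluster density $(1+K)^{-n}$ after $n$ periods. They assume that clusters are uniformly and independently placed at the start of each period, and they stop applying once few clusters remain. Chain reactions are left there as an open direction.

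We here follow the linear model, for $0<K<1$, from disorder to full synchrony with no closure assumption. We find the exact exponential rate of coarsening and the leading term of the synchronization time, with and without chain reactions.

The main difficulty is that the clusters might organize into a nearly regular array of nearly equal masses, which would stall the process. We exclude this without knowing the law of the clusters. On a suitable length scale the dynamics is a local function of independent random variables, and Ramsey's theorem forces any such function to be occasionally constant over long stretches [9]. (A similar obstruction underlies lower bounds in distributed computing [10].) In our system such a stretch contains only tiny clusters, and a large cluster that enters it grows at the fastest possible rate.

## II. THE MODEL

Each oscillator has a voltage $x_i\in[0,1]$ obeying $\dot x_i=S_0>0$. This is the case $\gamma=0$ of the law $\dot x_i=S_0-\gamma x_i$ in [8]. The initial voltages are independent and uniform. A *cluster* is a maximal set of oscillators with the same voltage.

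When a cluster of size $j$ reaches $1$, it fires and raises all other voltages by $Kj/N$. Clusters brought to threshold are absorbed. We consider two rules.

* **Rule A** [7,8]. Absorbed clusters do not fire.
* **Rule B** [5]. Each absorbed cluster fires at once, and may absorb further clusters.

When such an *event* ends, all its participants are reset to $0$ as one cluster. Put

$$\Lambda(\alpha)=\begin{cases}1+\alpha K&\text{(rule A)},\\ (1-\alpha K)^{-1}&\text{(rule B)},\end{cases}\qquad \Lambda=\Lambda(1).$$

Let $c(t)$ be the number of clusters divided by $N$. The $n$th period ends at $T_n$, the first time by which every oscillator has been reset $n$ times. Let $T_{\rm sync}$ be the time at which a single cluster forms, and $n_{\rm sync}$ the least $n$ with $T_n\ge T_{\rm sync}$.

## III. RESULTS

**Theorem.** *In the model of Sec. II, fix $0<K<1$ and either rule. The following hold in probability as $N\to\infty$.*

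*(a) If $n=n(N)\to\infty$ and $n\le\log_\Lambda N$, then*
$$\frac{\log c(T_n)}{n}\to-\log\Lambda .$$

*(b) The population synchronizes with probability tending to one, and*
$$\frac{n_{\rm sync}}{\log N}\to\frac1{\log\Lambda}.$$

*(c) Under rule B, $S_0T_{\rm sync}/\log_\Lambda N\to1-K$. Under rule A this ratio lies between $1-K-o(1)$ and $1+o(1)$.*

Below, "w.h.p." means with probability tending to one. Constants $C$ never depend on the system size, and may change from line to line.

### A. The Particle Picture

Label the oscillators by decreasing initial voltage. Put $y_i=N(1-x_i(0))$ and extend by $y_{i+N}=y_i+N$. Let $V(t)$ be $N$ times the total input, drift plus pulses, delivered up to time $t$.

Resets occur in the cyclic order $1,\dots,N,1,\dots$. Let $V_q$ be the level $V$ must reach to trigger the $q$th reset. Then $V_q=y_q$ for $q\le N$, and $V_{q+N}$ is $N$ plus the value of $V$ at the end of the event containing reset $q$. For $i>-nN$ define

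$$X_n(i)=V_{nN+i}-nN,\qquad D_n(i)=X_n(i)-y_i\ge0 .$$

We regard $X_n(i)$ as the position at time $n$ of a particle of unit mass, and $D_n(i)$ as its displacement.

The configuration $X_{n+1}$ arises from $X_n$ by one *round*, performed from left to right. The first untreated cluster, at position $a$, starts an event with a *pulse* $[a,a+p]$. Under rule A, $p$ is $K$ times its mass. Under rule B, $p$ is the least positive solution of $p=K\cdot\mathrm{mass}[a,a+p]$. Everything in the pulse merges and is placed at $a+p$. We call any sequence of rounds an *evolution*.

Let $p_n(i)$ be the pulse length of the event containing $i$ in round $n$. Let $m_n(i)$ be the mass of the cluster of $i$ at time $n$, and $h_n(i)$ its smallest label, the *head*. In our system,

$$D_n(i+N)=D_{n+1}(i),\qquad p_n(i+N)=p_{n+1}(i),\tag{1}$$

and likewise for $m_n$. The count of rounds thus jumps by one between oscillators $N$ and $1$. We call this place the *seam*.

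Two facts follow directly from the definition of a round. What happens to the left of a given point does not depend on the particles to its right. And while $h$ remains a head, the labels $\ge h$ evolve as if the others were absent.

**Lemma 1.** *We have $0\le X_n(i)-X_{n-1}(i)\le p_n(i)\le Km_n(i)$, and $p_n(i)$ is nondecreasing in $n$. Moreover,*

$$X_{n+1}(i)-X_n(i)\ge p_{n+1}(i)-K[h_n(i)-h_{n+1}(i)],\tag{2}$$

$$X_{n+j}(i)\ge X_n(i)+j\,p_n(i)-[i-h_{n+j}(i)].\tag{3}$$

*Proof.* The first inequalities are clear, as is monotonicity under rule B. Under rule A, a cluster that starts its event has $p_{n+1}=Km_n\ge p_n$. Otherwise the incoming pulse must span the gap left by the cluster's previous jump, which exceeds $p_n$.

Inequality (2) is an equality if the cluster starts its event. Otherwise the cluster is reached using only the firings of labels $h_{n+1},\dots,h_n-1$, so it lies within $K(h_n-h_{n+1})$ of the start of the pulse. Summing (2) gives (3). ∎

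**Lemma 2.** *Let $1\le\alpha<1/K$, and let $h$ be a head at time $n+j$. Suppose that*
$$m\le F+\alpha[X_n(h+m-1)-X_n(h)]\qquad\text{for }1\le m\le F\Lambda(\alpha)^j+1 .$$
*Then $m_{n+j}(h)$ and $X_{n+j}(h)-X_n(h)$ are at most $F\Lambda(\alpha)^j$.*

*Proof.* Let $f_s=F+\alpha[X_{n+s}(h)-X_n(h)]$, and suppose $f_s\le F\Lambda(\alpha)^s$. Particles only move right, so the hypothesis gives $m_{n+s}(h)\le f_s$. Under rule A this yields $f_{s+1}\le\Lambda(\alpha)f_s$.

Under rule B, a label $h+m-1$ that joins in the next round lies within $Km$ of the head, so $m\le f_s+\alpha Km$. Hence $m_{n+s+1}(h)\le\Lambda(\alpha)f_s$, and again $f_{s+1}\le\Lambda(\alpha)f_s$. ∎

We also need two standard facts about the initial points.

*Regularity.* Call a configuration $(\alpha,F)$-regular if each interval $I$ in its range holds between $|I|/\alpha-F$ and $\alpha|I|+F$ points. For fixed $\alpha>1$, Chernoff bounds show that a unit Poisson process on $[0,2r]$ is $(\alpha,\log^2r)$-regular w.h.p. So is the sequence $(y_i)$, with $r=N$.

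*Poisson comparison.* Let $A\subset[0,N]$ have length at most $N/2$. On configurations with $k$ points in $A$, the law of the initial points in $A$ has density
$$\frac{\mathbb P(\mathrm{Poi}(N-|A|)=N-k)}{\mathbb P(\mathrm{Poi}(N)=N)}\le2$$
with respect to the Poisson law, for large $N$. The same bound holds for $N-1$ points.

### B. Growth of Large Clusters

Fix $\nu\in(1,\Lambda)$. We will eventually let $\nu\to\Lambda$. We use two settings, each with a length $r$ and a set $\mathcal I$ of labels.

* **Ring.** This is the system above, with $r=N$ and $\mathcal I=\{1,\dots,N\}$.
* **Segment.** Take a unit Poisson process $(y_i)$ on $[0,2r]$ and any particle $h$ with $y_h\le r/4$. Discard the particles to its left and evolve the rest. Here $\mathcal I$ consists of the particles starting in $[y_h,r]$.

A block of consecutive labels $i,\dots,i'$ has *weight* $K(i'-i+1)$. It is *overloaded* at time $s$ if $X_s(i')-X_s(i)$ is at most its weight. Let $B_s$ be the largest weight of an overloaded block with $i\in\mathcal I$, and put

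$$\rho_k=\max_{s\le k}\nu^{k-s}B_s .$$

The participants in an event of round $s$ form an overloaded block at time $s-1$, of weight at least the pulse length. Using (1) for events that cross the seam, we get for $i\in\mathcal I$ and $s\le k$

$$p_s(i)\le\nu^{s-1-k}\rho_k,\qquad D_k(i)\le\min\Big\{\frac{\rho_k}{\nu-1},\;C\sqrt{p_k(i)\rho_k}\Big\}.\tag{4}$$

For the last bound, estimate $p_s(i)$ by the geometric mean of $p_k(i)$ and $\nu^{s-1-k}\rho_k$, and sum over $s$.

Our key result says that a macroscopic pulse appears by round $\log_\nu r$. It is proved in the Appendix.

**Proposition.** *For every $\eta>0$ and every sufficiently small $\varepsilon>0$ there is $\sigma>0$ with the following property. In either setting, for large $r$ and with probability at least $1-\eta$, there are $\tau\le\log_\nu r$ and $i\in\mathcal I$ such that*
$$\rho_{\tau+1}\le\varepsilon r,\qquad p_\tau(i)\ge\sigma r .$$
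*For the segment this holds simultaneously for all choices of $h$.*

The quantity $\rho_k$ bounds the distance over which information has traveled. To make this precise, we define the *$(k,R)$-dynamics*. Put $b_s=R\nu^{s-k}$. At time $s$, call a closed interval of length $b_s$ *heavy* if its mass is at least $b_s/K$, and *light* otherwise. For $s=0,\dots,k-1$, delete every cluster lying in a heavy interval, and then perform a round.

The particles of a heavy interval form an overloaded block of weight at least $b_s$. Let $C_1=4+4/(\nu-1)$.

**Lemma 3.** *(a) The $(k,R)$-dynamics is well defined for any locally finite initial configuration. Its pulses in round $s+1$ are shorter than $b_s$. The history of a particle is a translation-covariant function of the initial points within $C_1R$ of it.*

*(b) Suppose another evolution, possibly with deletions outside an interval $J$, has the same initial points in $J$. Suppose that for each $s<k$:*

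* *every interval of length $b_s$ in $J$ is light at time $s$ in at least one of the two systems;*
* *its pulses in round $s+1$ that begin to the left of $\min J+C_1R$ are shorter than $b_s$.*

*Then particles starting in $J$, farther than $C_1R$ from its ends, have the same history in both systems up to time $k$.*

*Proof.* Write $b=b_s$. A pulse of length at least $b$ needs mass at least $b/K$ in its first $b$ units of length. So none occurs after the deletions.

Let $\Phi(a)=a-K\cdot(\text{mass strictly left of }a)$, defined up to a constant. Suppose all intervals of length $b$ in $[u,u+2b]$ are light. Then $\Phi(a+b)>\Phi(a)$ there, so the leftmost maximizer $a$ of $\Phi$ on $[u,u+2b]$ exceeds $u+b$. It satisfies
$$K\cdot\mathrm{mass}[a',a)<a-a'\qquad(u\le a'<a).$$
Hence no event beginning in $[u,a)$ reaches $a$. Neither does a pulse shorter than $b$ that begins left of $u$. These barriers cut each round into finite pieces that run independently.

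Now suppose two systems, as in (a) or (b), agree on an interval at time $s$. They share a barrier within $3b$ of its left end. They therefore agree at time $s+1$ on the interval shortened by $3b$ at each end. A particle moves less than $b$ in this round, and $\sum_s b_s\le R/(\nu-1)$. Both claims follow by induction. ∎

### C. Total Cluster Density

We now prove part (a). Let $H_n$ be the number of heads among the labels $1,\dots,N$ at time $n$. The event that ends the $n$th period may absorb some heads of the next round, so
$$H_{n+1}\le Nc(T_n)\le H_n .$$

**Lower bound.** Fix $\alpha\in(1,1/K)$ and put
$$F(h)=\max_{m\ge1}\,[m-\alpha(y_{h+m-1}-y_h)].$$
By Lemma 2, a head $h$ has mass at most $F(h)\Lambda(\alpha)^n$ at time $n$. Chernoff bounds give $F$ an exponential tail at a randomly chosen particle, uniformly in $N$. So the heads with $F(h)>n^2$ carry expected total mass $o(N)$. Hence w.h.p.
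$$H_n\ge \frac{N}{2n^2\Lambda(\alpha)^n}.$$
The same applies to $H_{n+1}$, and we let $\alpha\to1$.

**Upper bound.** The idea is that a small cluster can have other heads to its left at only a few length scales.

Fix a small $\beta>0$ and then a much smaller $\eta$. Take $\varepsilon<\nu-1$ and $\sigma$ as in the Proposition, and put
$$l=\lceil12/\sigma\rceil,\qquad d=\lfloor(n-l)\log_2\nu\rfloor .$$
In this argument we locate every particle by its starting point.

For a particle $g$ at $y$ and $0\le j<d$, *shell* $j$ is $(y-2^{j+1},y-2^j]\cap[0,N]$. Put $r=2^{j-2}$, and cover the shell by at most 16 intervals $[u,u+r/4]$ with $u$ in its closure. Call the shell *good* if each window $[u,u+2r]$ holds at most $3r$ points and satisfies the segment case of the Proposition. Otherwise call it *bad*.

*Claim. If a good shell $j$ contains a particle $h$ that is a head at time $n$, then $m_n(g)\ge2^{j-2}/n$.*

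Indeed, the labels $\ge h$ evolve on their own up to time $n$. Choose $u$ with $y_h\in[u,u+r/4]$. By (4), the particles of $\mathcal I$ stay inside the window up to time $\tau\le n-l$, so the particles beyond the window do not affect them.

Thus $p_\tau(i)\ge\sigma r$ in the real system, for some $i$ with $h\le i<g$, $i-h\le3r$ and $y_i\ge y-8r$. By (3),
$$X_n(g)\ge X_{\tau+l}(i)\ge y-8r+12r-3r=y+r .$$
Lemma 1 gives $m_n(g)\ge p_n(g)\ge r/n$, proving the claim.

Call $g$ *exceptional* if more than $\beta d$ of its shells are bad, or if $[y-2^j,y+2^j]$ holds more than $n^22^j$ points for some $0\le j\le d$. Under the Poisson law, shells of equal parity are independent, and all but boundedly many are bad with probability at most $17\eta$. Since $2^d\le N/2$, the Poisson comparison bounds the probability of being exceptional by
$$4\cdot2^d(17\eta)^{\beta d/3}+(d+1)e^{-n^2}\le4^{-d},$$
for small $\eta$ and large $n$. So w.h.p. there are at most $N2^{-d}$ exceptional particles. There are also at most $8nN2^{-d}+1$ heads of mass at least $2^d/(8n)$.

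Let $g$ be any other head, and let $a\le d$ be the least integer with $2^a>4n\,m_n(g)$. By the claim, its good shells with $j\ge a$ contain no heads. Since $m_n(g)\ge2^a/(8n)$, its dyadic interval of length $2^a$ contains at most $8n^3+1$ heads with the same value of $a$.

It remains to count these dyadic intervals inside a given one of length $2^d$. Call $j\in[a,d)$ a *turn* if $g$ lies in the right half of its dyadic interval of length $2^{j+1}$ and the left half contains a head. The set of turns determines the interval of length $2^a$, because at every other level $g$ lies in the leftmost half that contains a head.

If $j<j'$ are successive turns, there is a head to the left of $g$ at a distance between $2^j$ and $2^{j'+1}$. So some shell with index in $[j,j']$ is bad. Hence there are at most $2\beta d+1$ turns, and w.h.p.

$$H_n\le Cn^4\,N2^{-d}\sum_{q\le2\beta d+1}\binom dq .$$

Letting $\beta\to0$ and then $\nu\to\Lambda$ proves (a). ∎

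### D. Final Stages of the Process

Part (a), with $n=\lfloor(1-\beta)\log_\Lambda N\rfloor$, gives the lower bound in (b). For the upper bound, fix $\eta$ and a small $\varepsilon$, and work on the event of the Proposition for the ring. Assume also $(\alpha,\log^2N)$-regularity for some $\alpha\in(1,1/K)$. Constants may now depend on $\varepsilon$ and $\sigma$.

**Step 1: the large cluster sweeps the ring.** Let $j=\lceil4/\sigma\rceil$. Clusters have mass at most $N$, so (3) gives $X_{\tau+j}(i)\ge X_\tau(i)+3N$. For $i\le i'<i+N$ we have
$$X_\tau(i')\le X_{\tau+1}(i)+N\le X_\tau(i)+2N .$$
Each such $i'$ therefore moves at least $N$ during these $j$ rounds. By (1), at time $\tau'=\tau+j+1$ every label in $\{1,\dots,N\}$ has displacement at least $N$ and cluster mass at least $N/j$. In particular $H_{\tau'}\le j+1$.

Let $h\in\{1,\dots,N\}$ be a head at time $\tau'$. Lemma 2, with $F=\alpha D_\tau(h)+\log^2N$, gives $N\le C(D_\tau(h)+\log^2N)$. By (4), there is then a constant $\delta>0$ with

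$$p_\tau(h)\ge\delta N.\tag{5}$$

**Step 2: the surviving heads lie in a small, locally determined set.** Put $R=2\varepsilon N$. Given an initial configuration, call a particle a *candidate* if, for some $k$, the following hold in the $(k,R)$-dynamics:

* it is the head of an event of round $k$ with pulse at least $\delta N$;
* no particle starting within $5C_1R$ of it is deleted.

This property depends only on the points within $6C_1R$.

An interval of length $R$ contains boundedly many candidates. For a fixed $k$ this holds because the pulses of one round are disjoint. If two of its candidates have witnesses $k<k'$, then Lemma 3(b) shows that the first has the same round-$k$ pulse in the $(k',R)$-dynamics. Hence $\delta N<R\nu^{k-1-k'}$, which bounds $k'-k$. For a Poisson configuration, the candidates thus form a stationary process of intensity at most $C/N$.

Let $h$ be a head at time $\tau'$. If $y_h$ is at least $N/100$ from the seam, then $h$ is a candidate, by (5) and Lemma 3(b) with $k=\tau$ and $J=[0,N]$.

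Otherwise $h$ or $h+N$ is a candidate for the configuration $X_0$ on $J=[0.95N,1.05N]$. Here Lemma 3(b) applies by (1), since $\rho_{\tau+1}<R$. This configuration is determined by the initial points within $N/20$ of the seam.

Let $\mathcal S\subset[0,N]$ consist of the starting points of the candidates of the first kind that are at least $N/100$ from the seam, and of those of the second kind that are closer. For $\theta\in[\frac13,\frac12]$ and small $\zeta>0$ we claim

$$\mathbb P\big(\exists\,y,y'\in\mathcal S:\ |y'-y-\theta N|\le\zeta N\big)\le C\zeta .\tag{6}$$

One point of such a pair is at least $N/8$ from the seam. The other lies either within $N/100$ of the seam or in one of boundedly many intervals of length $R$. Fix this region. For small $\varepsilon$ and $\zeta$ the event now involves a set of length at most $N/2$, so we may use the Poisson law.

Condition on the points that determine the boundedly many candidates in the region. The partner must lie in one of boundedly many intervals of length $2\zeta N$, whose candidates depend on disjoint points. The intensity bound gives (6).

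**Step 3: a long delay forces equal spacing.** Here we use Bottani's observation [5] that unequal clusters drift together. Let $M$ be a large integer, and suppose $H_n\ge2$ at $n=\tau'+(j+1)M$. Then for $M$ consecutive rounds after $\tau'$ the heads are the same labels $h_1<\dots<h_a$, with $2\le a\le j+1$.

For $M-1$ of these rounds the masses $m_b$ are constant, and cluster $b$ jumps $Km_b$ per round. Since $0\le X_n(h_b)-X_n(h_1)\le2N$ at all times,
$$K(M-1)\,|m_b-m_1|\le2N .$$
Also $\max_i|y_i-i|=o(N)$ w.h.p. With $b=\lfloor a/2\rfloor$, it follows that
$$y_{h_{b+1}}-y_{h_1}=\frac ba N+O(N/M).$$
By (6), summed over $a$, this has probability $O(1/M)$.

Taking $M$ large, we get $n_{\rm sync}\le\tau+C\le\log_\nu N+C$ with probability at least $1-2\eta-o(1)$. Since $\eta>0$ and $\nu<\Lambda$ are arbitrary, (b) follows.

**Step 4: real time.** By the definition of $X_n$,
$$NS_0T_n+K\cdot(\text{number of individual firings up to }T_n)=X_n(N)+(n-1)N .$$
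On the event above, $X_n(N)=O(N)$ for $n\le n_{\rm sync}$, by (4) and because pulses are shorter than $N$. The number of firings is at most $(n+1)N$, and under rule B it is at least $nN$. Since $T_{n_{\rm sync}-1}\le T_{\rm sync}\le T_{n_{\rm sync}}$, part (c) follows. ∎

## IV. BREAKDOWN OF APPROXIMATIONS

### A. Independence Assumption

The Theorem confirms the exponent predicted by the rate equations, but their closure is not exact. After the first round, every gap between neighboring clusters exceeds $K$, as in the proof of Lemma 1. So a singleton that starts an event after its first reset never absorbs anything. The Poisson assumption of [7,8] gives it a positive probability of doing so in every period.

The exponent is right for a different reason. The factor $\Lambda$ is the growth rate of one large cluster moving through much smaller ones. Lemma 2 limits all clusters to this exponential rate, and the Proposition shows that the system cannot lag behind it.

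### B. Strong Pulses and Nonlinear Charging

Our proof does not cover $K=1$, the default value in [6–8]. We use $K<1$ to show that a long overloaded block requires a large displacement. At $K=1$ even an evenly spaced configuration is overloaded, and we lose control of the range of dependence.

Nor does the proof cover $\gamma\ne0$. There the effect of a pulse depends on the firing times of the whole population, so the particle picture is no longer local.

## V. CONCLUSION

For linear charging and $0<K<1$, the cluster density decays at the exponential rate $\log\Lambda$, and full synchrony takes $(1+o(1))\log_\Lambda N$ periods. In the model with chain reactions simulated in [5], the typical synchronization time is therefore logarithmic in $N$, with the explicit constant in part (c).

We expect rule A at $K=1$ to take $(1+o(1))\log_2N$ periods, but have not proved it. It would also be interesting to find the corrections to the leading terms, and to treat convex charging curves, for which unequal clusters can coexist [5,6].

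## APPENDIX

We here prove the Proposition. It needs three lemmas.

### 1. A large cluster among small ones

Given $R$, call a range of labels *$\delta$-flat* at time $n$ if $X_n(i)-i$ varies by at most $\delta R$ on it.

**Lemma 4.** *Given $\sigma>0$ and $w\ge1$, there are $j$, $L>w$ and $\delta>0$ such that, for large $R$, no evolution has all three of the following properties at a time $n$, for any choice of the origin of labels.*

1. *The range $[0,LR]$ is $\delta$-flat. Either $[-LR,-wR]$ is $\delta$-flat, or there are no labels below $-wR$.*
2. *Some $i_0\in[-wR,0]$ has $p_n(i_0)\ge\sigma R$ and $X_n(0)-X_n(i_0)\le2wR$.*
3. *$p_{n+s}(i)\le\nu^sR$ for $|i|\le LR$ and $1\le s\le j$.*

*Proof.* Let $l=\lceil(3w+3)/\sigma\rceil$, and choose $j$ with
$$\Lambda^{j-(w+2)l}>j\nu^j .$$
Put $L=w+j\nu^j+2$ and $\delta=\Lambda^{-j}/4$. Suppose all three properties hold. Count time from $n$, and set $X_0(0)=0$.

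By property 3, no label in $[-LR,LR]$ moves more than $j\nu^jR$ up to time $j$. Apply Lemma 2 with $\alpha=1$ and $F=\delta R+1$. It shows that a head in a flat range, at least $R$ from the right end of that range, has mass at most $R/2$ and moves at most $R/2$ up to time $j$.

The label $-LR$ cannot catch the label $-wR$. Hence any cluster containing a label $\ge-wR$ has its head at or above $-(w+1)R$.

Put $u_s=X_s(0)$. By (3),
$$u_l\ge X_l(i_0)\ge-2wR+l\sigma R-(w+1)R\ge2R .$$
Therefore $p_s(0)\ge2R/l$ for $s\ge l$.

Let $g_s$ be the first positive label that is a head at time $s$. Flatness and $u_s\le j\nu^jR$ give $g_s\le(L-1)R$. It follows that $u_s<X_s(g_s)\le g_s+R$.

Under rule B, (2) gives $u_{s+1}-u_s\ge Kg_{s+1}$. Under rule A, $u_{s+1}-u_s\ge Kg_s$ whenever the cluster of $0$ starts its event. In both cases
$$u_{s+1}-R\ge\Lambda(u_s-R).$$
In any other round after time $l$, the head of this cluster moves down by at least $2R/l$ labels. There are at most $(w+1)l$ such rounds. Thus $u_j\ge\Lambda^{j-(w+2)l}R>j\nu^jR$, a contradiction. ∎

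### 2. Constant stretches

The next lemma is Theorem 2 of Alon and Feldheim [9]. We include a short proof.

**Lemma 5.** *Let $\xi_1,\xi_2,\dots$ be i.i.d., and let $f$ be a measurable function of $k$ variables with at most $q$ values. The probability that $f(\xi_a,\dots,\xi_{a+k-1})$ is the same for $a=1,\dots,l$ is at least a positive constant depending only on $k,q,l$.*

*Proof.* Color each increasing $k$-tuple from $\{1,\dots,M\}$ by the value of $f$ on the corresponding variables. For large $M=M(k,q,l)$, Ramsey's theorem gives a set of $k+l-1$ indices all of whose $k$-tuples have the same color. All sets of this size are equally likely to have that property. So $\{1,\dots,k+l-1\}$ has it with probability at least $1/\binom{M}{k+l-1}$. ∎

### 3. Getting started

**Lemma 6.** *Let $\lambda=\log r$ and $k_0=\lceil5\log\lambda/\log(\Lambda/\nu)\rceil$. W.h.p., in either setting and for all choices of $h$,*
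$$\nu^{k_0}\lambda^4\le\max_{i\in\mathcal I}D_{k_0}(i)\le\lambda^C .$$

*Proof.* Choose $\alpha>1$ so close to $1$ that $\mu=\Lambda(\alpha^{-2})$ satisfies $(\Lambda(\alpha)/\mu)^{k_0}\le\lambda^{1/4}$ for large $r$. Put $W=\lambda^3\Lambda(\alpha)^{k_0}$. By regularity and Lemma 2, no particle of $\mathcal I$ moves more than $W/4$ up to time $k_0+1$. This gives the upper bound.

Put $P=\lfloor\lambda^{1/2}\rfloor$ and $F=\log^2\lambda$. Consider the following pattern: no points in $[-P,0)$, a packet of $P$ points in $[0,K]$, and $(\alpha,F)$-regular points in each of $[-W,-P)$ and $(K,W]$. Its Poisson probability is at least $e^{-CP\log P}=r^{-o(1)}$. So w.h.p. a translate of it occurs in $[r/2,3r/4]$, and we move the origin there.

The empty interval compensates for the packet. Lemma 2 therefore shows that heads starting in $[-W/2,W/2]$ outside the packet move at most $E_s=2F\Lambda(\alpha)^s$ by time $s\le k_0+1$.

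Let $u_s$ be the position of the first particle of the packet. Since $E_2<P$, nothing reaches it from the left in the first two rounds. The packet merges in round 1, so $u_2\ge KP$.

Suppose this particle is a head at a time $s\in[2,k_0)$ and $u_s\ge KP\mu^{s-2}$. Then $E_{s+1}=o(u_s)$, uniformly in $s$, so it is still a head at time $s+1$. The next head at time $s$ started beyond $u_s-E_s$. The mass of the cluster is therefore at least
$$(u_s-E_s-K)/\alpha-F\ge u_s/\alpha^2,$$
and likewise at time $s+1$. Under either rule this gives $u_{s+1}\ge\mu u_s$.

By induction, $u_{k_0}\ge KP\mu^{k_0-2}$. Since $\mu^{k_0}\ge\nu^{k_0}\lambda^{19/4}$, the lower bound follows. ∎

### 4. Proof of the Proposition

We assume $(\alpha,\log^2r)$-regularity, with $1<\alpha\le(1+K)/(2K)$ to be chosen close to $1$. Constants $C$ here do not depend on $\alpha$ or $\varepsilon$.

**Records.** Let $\Delta_k=\max_{\mathcal I}D_k$. An overloaded block of $m$ labels starting at $i$ satisfies
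$$m\le\alpha(D_k(i)+Km)+\log^2r .$$
Since $\alpha K\le(1+K)/2<1$, we get $B_k\le C(\Delta_k+\log^2r)$. Lemma 2, with $F=\alpha\Delta_k+\log^2r$, gives $\Delta_{k+1}\le C(\Delta_k+\log^2r)$.

Call $k$ a *record* if $\rho_k=B_k$. Combining these bounds with (4), we find a constant $\sigma_0>0$ such that, whenever $\rho_k\ge\log^3r$,

$$\rho_{k+1}\le C\rho_k,\qquad\text{and}\qquad\max_{\mathcal I}p_k\ge\sigma_0\rho_k\ \text{ if $k$ is a record}.\tag{7}$$

By Lemma 6, $\nu^{k_0}\log^3r\le\rho_{k_0}\le(\log r)^C$. So some record $k\le k_0$ has $\rho_k\ge\log^3r$.

*Claim. There is a constant $j_*$ such that, with probability at least $1-C\sqrt\varepsilon-o(1)$, every record $k$ with $\log^3r\le\rho_k\le\varepsilon r$ is followed by another within $j_*$ rounds.*

This implies the Proposition. Let $\tau$ be the last time with $\rho_{\tau+1}\le\varepsilon r$. Then $\tau\ge k_0$. Since $\rho_k\ge K\nu^k$, we have $\tau\le\log_\nu r$ when $\varepsilon\le K$. The last record $k\le\tau$ satisfies $k>\tau-j_*$, so $\varepsilon r<\rho_{\tau+2}\le C^{j_*+1}\rho_k$. By (7) and Lemma 1,
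$$\max_{\mathcal I}p_\tau\ge\sigma_0C^{-j_*-1}\varepsilon r .$$

**Choice of constants.** Put $\sigma_1=\sigma_0/(2\nu)$ and $w_1=10C_1$. We apply Lemma 4 three times.

* The pair $(\sigma_1,w_1)$ gives $(j_1,L_1,\delta_1)$.
* The pair $(\sigma_1,L_1+4w_1)$ gives $(j_2,L_2,\delta_2)$.
* Choose $\kappa<\sigma_1$ with $C\sqrt\kappa\le\min(\delta_1,\delta_2)/2$, where $C$ is the constant in (4). The pair $(\kappa,w_1)$ gives $(j_3,L_3,\delta_3)$.

Let $j_*=1+\max_a j_a$. Take $\alpha$ so close to $1$ that, for large $r$ and $R\ge\log^3r$, the quantity $y_i-i$ varies by at most $R\min_a\delta_a/10$ over any $10R\max_aL_a$ consecutive labels. On these scales we may then pass freely between labels and starting points.

**Two likely events.** Fix a power of two $R\in[\log^3r,2\nu\varepsilon r]$ and put $Z=r/R$. Divide the line into *tiles* of length $R$. We consider only tiles farther than $C_1R$ from the ends of the range of initial points, which is $[0,N]$ or $[0,2r]$.

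A tile is *$n$-active* if, for some $n'\le n$, a particle starting in it is deleted or takes part in a pulse of length at least $\kappa R$ in the $(n',R)$-dynamics. By Lemma 3, this depends only on the points within $C_1R$ of the tile.

The Poisson probability of being $n$-active is zero for $n=0$ and nondecreasing in $n$. It is near one for large $n$, when every particle is deleted. Let $n_*$ be the first $n$ at which it is at least $Z^{-3/4}$.

The first event says that active tiles are isolated before time $n_*$.

> **(S)** No two $(n_*-1)$-active tiles are at a distance between $3C_1R$ and $4L_2R$, and none is within $4L_2R$ of $0$ or $r$.

By independence and the Poisson comparison, (S) fails with probability at most
$$C(Z\cdot Z^{-3/2}+Z^{-3/4})\le CZ^{-1/2}.$$

For the second event, give each tile two *flanks*. These are intervals of length $(L_3+2)R$, at distance $3C_1R$ on either side. Divide them into cells of length $\ell=\delta_3R/10$. Given $n'$, color a cell by $\lfloor D/\ell\rfloor$, where $D$ is the final displacement of its first particle in the $(n',R)$-dynamics. Use one extra color if the cell is empty or that particle is deleted.

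> **(D)** Some tile in $[r/2,3r/4]$ is $n_*$-active, and each of its flanks has constant color for the least $n'$ witnessing this.

The color takes boundedly many values, and is a fixed function of the contents of boundedly many consecutive cells. By Lemma 5, a flank has constant color with Poisson probability at least some $\pi_0>0$. Crucially, $\pi_0$ does not depend on $n'$ or $R$.

The tile's activity, including its least witness, and the two flanks depend on disjoint sets of points. So each tile succeeds with probability at least $\pi_0^2Z^{-3/4}$. There are at least $Z/C$ independent trials, so (D) fails with probability at most $2\exp(-Z^{1/4}/C)$.

Summing over powers of two, (S) and (D) hold for all our $R$ with probability at least $1-C\sqrt\varepsilon$. Neither event involves $h$. The rest of the argument is deterministic.

**Proof of the claim.** Suppose a record $k$ violates it. Put $n=k+1$, and choose a power of two $R$ with $\nu\rho_k<R\le2\nu\rho_k$. With no further record, $\rho_{n+s}<\nu^sR$ for $0\le s<j_*$. By (4),

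$$p_{n+s}(i)\le\nu^sR\qquad(i\in\mathcal I,\ 0\le s<j_*).\tag{8}$$

On the ring this also holds for $i\le0$, by (1). Displacements at time $n$ are at most $C_1R$. By (7) there is a *seed* $i_0\in\mathcal I$ with $p_{n-1}(i_0)\ge\sigma_1R$.

*Case 1: $n\ge n_*$.* Take the tile and the time $n'\le n$ given by (D). Since $\rho_{n'}<R$, Lemma 3(b) with $J=[r/4,r]$ shows that the true evolution agrees with the $(n',R)$-dynamics on the tile and its flanks. Nothing there is deleted, so a particle of the tile has $p_{n'}\ge\kappa R$. By regularity, no cell is empty.

The order of particles is preserved, so on a flank of constant color the displacement varies by at most $4\ell$, apart from the last cell. Both flanks are therefore $\delta_3$-flat at time $n'$. Finally, $p_{n'+s}\le p_{n+s}\le\nu^sR$ by (8). This contradicts Lemma 4 for the pair $(\kappa,w_1)$.

*Case 2: $n<n_*$.* By (S), the $n$-active tiles form clumps of diameter at most $(3C_1+2)R$. The clumps are at least $4L_2R$ from each other and from $0$ and $r$. Let the *boundary zone* consist of the points within $(C_1+1)R$ of the seam on the ring, or of $y_h$ on the segment.

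Apply Lemma 3(b) to the $(n,R)$-dynamics, with $J=[0,N]$ on the ring and $J=[y_h,r+2C_1R]$ on the segment. Intervals to the left of $r$ are light in the true evolution, because $\rho_n<R$. On the segment, the remaining intervals are light in the $(n,R)$-dynamics, because no tile near $r$ is active. So the two systems agree on all particles of $\mathcal I$ outside the boundary zone.

Call the boundary zone, and each clump containing particles of $\mathcal I$, a *piece*. Outside the pieces, particles of $\mathcal I$ have $p_n<\kappa R$, and hence $D_n\le C\sqrt\kappa R$ by (4). By (1), the same bound holds for their copies $i-N$ on the ring. Ranges of at most $L_2R$ such labels are therefore $\min(\delta_1,\delta_2)$-flat.

The seed must start in a piece. If it lies just before the seam, replace it by $i_0-N$, which has $p_n(i_0-N)=p_{n-1}(i_0)\ge\sigma_1R$.

Suppose no other piece lies within $(L_1+w_1)R$ of the seed's piece. Put the origin of labels just to the right of that piece. Then (8) contradicts Lemma 4 for the pair $(\sigma_1,w_1)$.

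Otherwise we are on the segment, and the two pieces are the boundary zone and a single clump. Together they span at most $(L_1+4w_1)R$ labels. There are no labels to their left, and the next $L_2R$ labels to their right are $\delta_2$-flat. Now (8) contradicts Lemma 4 for the pair $(\sigma_1,L_1+4w_1)$.

This proves the claim, and with it the Proposition. ∎
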